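\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\one}{\mathbf 1}
\newcommand{\Risk}{\mathfrak R}
\newcommand{\eps}{\varepsilon}

\title{Optimal Scaling Laws in Bilinear Contrastive Learning\\ Are Not Additive in Width and Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the sketched bilinear model of contrastive learning, the variance of gradient descent counts pairs of spectral directions, although the target is diagonal in the population eigenbasis. We ask which pairs an optimal learner has to pay for. For every spectrum within constant factors of a power law, and for both Gaussian and truncation sketches, we determine the minimax excess risk at every width $M$ and sample size $N$, up to logarithms. Only \emph{resonant} pairs count: those whose relative eigenvalue gap lies below an explicit threshold. A tuning-free convex program attains the rate. Under a Gaussian sketch the threshold shrinks as $M$ grows, so a wider model has fewer parameters to estimate. For a pure power law this produces a term $(MN)^{-q/(q+3)}$, where $q$ is the tail exponent of the signal. As a consequence, no law of the form $f(M)+h(N)$ describes the optimal risk, even at the level of exponents.
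\end{abstract}

\section{Introduction}

A scaling law is usually written as a model-size term plus a data term \citep{hoffmann2022}. This form can be proved for SGD in sketched linear regression \citep{lin2024}. \citet{chen2026} recently brought the sketched framework to contrastive learning. They train a bilinear score on two Gaussian views by gradient descent (GD), and find that its variance is governed by a \emph{product effective dimension}. Learning $k$ signal directions activates about $k^2$ noisy pairs of directions.

Their model has a feature that GD does not use. The marginal covariance and the cross-covariance commute, so $k$ signal directions are described by $k$ numbers once the eigenbasis is known. Moreover, the marginal covariance carries information about that basis. They also observe that a general sketch destroys commutation, and they therefore work with a spectral truncation. These two facts suggest a question. \emph{How many pairs must the best learner estimate, and how much of the benefit of commutation survives a random sketch of width $M$?}

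Statistical analyses of linear contrastive learning treat low-rank signals or fixed dimension \citep{nakada2023,tinati2026}. Minimax theory for sparse canonical correlation assumes sparsity in a known basis \citep{gao2017}. Terms mixing width and training time occur in the loss curves of particular algorithms \citep{paquette2024}, and coupled laws have been fitted to language models \citep{kaplan2020,videau2026}. These results do not say whether width and data interact for an optimal learner.

We answer the question with three results.
\begin{itemize}
\item \textbf{The optimal law for each spectrum.} Up to logarithms, the minimax excess risk is the approximation error plus $d_{\rm res}/N$, where $d_{\rm res}$ counts resonant pairs. The lower bound holds for learners that know all the marginal eigenvalues. The upper bound is attained without knowing them, the exponents, or the type of sketch.
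\item \textbf{An unavoidable width--data interaction.} For a pure power law and a Gaussian sketch, the optimal law is non-additive at all values of the two decay exponents. The exponent $q/(q+2)$ suggested by the product effective dimension is optimal for the most degenerate spectra, and is beaten polynomially for a pure power law.
\item \textbf{Allocation rules with matching lower bounds.} We find the best exponent under a compute budget. Under a storage budget, a whole polynomial range of widths can be optimal.
\end{itemize}

\paragraph{Notation.}
The symbols $\lesssim,\gtrsim,\asymp$ and the constants $c,C$ depend only on the constants in Assumption~\ref{as:spec}, and on $\theta$ when it appears. We write $\approx$ for equality up to a power of $\log N$. The operator, Frobenius and entrywise $\ell_1$ norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$, and $\|\cdot\|_0$ counts nonzero entries. An expression such as $\one(\Sigma\ge\lambda)$ denotes a spectral projection.

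\section{Preliminary}

\subsection{Problem Setup}

\paragraph{Paired views.}
We use the model of \citet{chen2026} in infinite ambient dimension. The views are $x=z+\epsilon_x$ and $y=z+\epsilon_y$, where the three terms are independent centered Gaussians, the noises have the same law, and the covariances commute. In the common eigenbasis $(e_i)$,
\[
H:=\E[xx^\top]=\E[yy^\top]=\diag(\mu_i),\qquad \E[xy^\top]=HK,\qquad K=\diag(\kappa_i).
\]
A sketch $S$ with $M$ rows produces $\widetilde x=Sx$ and $\widetilde y=Sy$. Put $B=SH^{1/2}$. Then $\widetilde x=B\xi$ and $\widetilde y=B\zeta$, where the pairs $(\xi_i,\zeta_i)$ are independent standard bivariate normals with correlation $\kappa_i$. The sketched covariance is $\Sigma=BB^\top$, and the sketched cross-covariance is $C_M=BKB^\top$.

\paragraph{Contrastive risk.}
With infinitely many negatives, the score $\widetilde x^\top A\widetilde y$ has contrastive risk $R_M(A)=-\langle A,C_M\rangle+\frac12\tr(A^\top\Sigma A\Sigma)$. The optimal unsketched value is $R_{\rm irr}=-\frac12\|K\|_F^2$. Completing the square gives
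\begin{equation}\label{eq:excess}
\mathcal E(A):=R_M(A)-R_{\rm irr}=\tfrac12\|B^\top AB-K\|_F^2 .
\end{equation}

\paragraph{Learners.}
A learner is any measurable map $\widehat A$ from $N$ independent sketched pairs to $\mathbb R^{M\times M}$. As in the original model, it sees only these pairs. In particular it is not given the entries of $S$ in the basis $(e_i)$, which would disclose the eigenbasis. For a fixed spectrum $\mu$ and the class $\mathcal K$ below, define
\[
\Risk(M,N):=\inf_{\widehat A}\ \sup_{\kappa\in\mathcal K}\ \E\min\{1,\mathcal E(\widehat A)\}.
\]
The expectation is over the sketch and the data. The cap at one strengthens the lower bound, and lets the upper bound ignore rare events.

\subsection{Assumptions}

\begin{assumption}[Power-law envelopes]\label{as:spec}
Fix $b>1$, $\delta>\frac12$, $0<c_0\le c_1$ and $0<\underline c<\overline c<1$. The sequence $\mu$ is nonincreasing, with $c_0i^{-b}\le\mu_i\le c_1i^{-b}$. The correlations range over
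\[
\mathcal K=\{\kappa:\ \underline c\,i^{-\delta}\le\kappa_i\le\overline c\,i^{-\delta}\text{ for all }i\}.
\]
We write $q=2\delta-1$, so that $\sum_{i>k}\kappa_i^2\asymp k^{-q}$.
\end{assumption}

This restates the spectral assumption of \citet{chen2026} in terms of $(\mu,\kappa)$. It imposes no eigengap. We do not need the restriction $\delta<b+\frac12$ of their main theorem.

\begin{assumption}[Sketch]\label{as:sketch}
The sketch is independent of the data and is of one of two types.
\begin{itemize}
\item \emph{Gaussian.} Its entries are independent $\mathcal N(0,1/M)$ variables. Set $m=\min\{M,N\}$ and $\mathcal A_M=M^{-\min\{b,q\}}$.
\item \emph{Truncation.} It equals $[\,O\ \ 0\,]$ with $O$ uniform on the $M\times M$ orthogonal group. Set $m=N$ and $\mathcal A_M=M^{-q}$.
\end{itemize}
\end{assumption}

The first type is the sketch of \citet{lin2024}. The second satisfies the truncation assumption of \citet{chen2026}. The rotation $O$ expresses that the sketched eigenbasis is unknown, and it does not affect the risk of GD.

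\section{Main Results}

\subsection{The Optimal Scaling Law}

Define the relative gaps and the thresholds
\[
\Delta_{ij}=\frac{|\mu_i-\mu_j|}{\sqrt{\mu_i\mu_j}},\qquad g_i=i^{-\delta}\sqrt{N/m}.
\]
Call $j$ \emph{resonant} with $i$ if $\Delta_{ij}\le g_i$. Let $n_i\ge1$ be the number of such $j$, including $i$ itself. The \emph{resonant dimension} is
\[
d_{\rm res}(M,N)=\sum_{i\ge1}\min\{n_i,\ Ni^{-2\delta}\}.
\]

\paragraph{The estimator.}
Put $p=\min\{M,N\}$ and $r=\lfloor p/(2\log p)\rfloor$.
\begin{enumerate}
\item Form the sample covariance $\widehat\Sigma$ of the first $\lfloor N/2\rfloor$ vectors $\widetilde x$. Let $\widehat V$ and $\widehat\Lambda$ hold its top $r$ eigenvectors and eigenvalues.
\item Apply $\widehat\Lambda^{-1/2}\widehat V^\top$ to both views of the remaining pairs. Let $\widehat\Gamma_x,\widehat\Gamma_y,\widehat\Gamma_{xy}$ be the resulting sample covariances and cross-covariance.
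\item Return $\widehat A_\star=\widehat V\widehat\Lambda^{-1/2}\widehat\Theta\widehat\Lambda^{-1/2}\widehat V^\top$, where $\widehat\Theta$ minimizes
\begin{equation}\label{eq:lasso}
-\langle\Theta,\widehat\Gamma_{xy}\rangle+\tfrac12\tr(\Theta^\top\widehat\Gamma_x\Theta\widehat\Gamma_y)+\frac{\log N}{\sqrt N}\|\Theta\|_1 .
\end{equation}
\end{enumerate}
Thus we minimize the usual empirical contrastive loss, with an $\ell_1$ penalty in whitened principal coordinates.

\begin{theorem}[Minimax scaling law]\label{thm:main}
Suppose Assumptions~\ref{as:spec} and~\ref{as:sketch} hold and $M,N\ge3$. Let
\[
\Psi=\underbrace{\mathcal A_M}_{\text{approximation}}+\underbrace{d_{\rm res}(M,N)/N}_{\text{estimation}} .
\]
Then
\[
\Psi\ \lesssim\ \Risk(M,N)\ \le\ \sup_{\kappa\in\mathcal K}\E\min\{1,\mathcal E(\widehat A_\star)\}\ \lesssim\ (\log N)^{q+4}\,\Psi .
\]
\end{theorem}

To obtain exponents, consider spectra whose $i$th eigenvalue has multiplicity of order $i^\theta$:
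\[
\mu_i^{(\theta)}=\lceil i^{1-\theta}\rceil^{-b/(1-\theta)}\quad(0\le\theta<1),\qquad \mu_i^{(1)}=2^{-b\lceil\log_2i\rceil}.
\]
The case $\theta=0$ is the pure power law $\mu_i=i^{-b}$.

\begin{corollary}[Explicit exponents]\label{cor:exp}
Let $\beta=\min\{b,\max\{\delta,2\}\}$. For $\mu=\mu^{(\theta)}$,
\begin{equation}\label{eq:four}
\Risk(M,N)\approx\mathcal A_M+N^{-\frac q{q+1+\theta}}+(mN)^{-\frac q{q+3}}+m^{-\frac1\beta}N^{-1+\frac1\beta}.
\end{equation}
For any other spectrum in Assumption~\ref{as:spec}, the risk lies between the values at $\theta=0$ and $\theta=1$, up to logarithms. In particular, for a Gaussian sketch with $\mu_i=i^{-b}$, $q\le\min\{b,3\}$ and $M\le N$,
\begin{equation}\label{eq:three}
\Risk(M,N)\approx\underbrace{M^{-q}}_{\text{width}}+\underbrace{N^{-\frac q{q+1}}}_{\text{data}}+\underbrace{(MN)^{-\frac q{q+3}}}_{\text{interaction}} .
\end{equation}
\end{corollary}

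\begin{corollary}[No additive law]\label{cor:nonadd}
Take a Gaussian sketch, $\mu_i=i^{-b}$, and any $b>1$ and $\delta>\frac12$. There are no functions $f,h\ge0$ such that $\Risk(M,N)=N^{o(1)}(f(M)+h(N))$ uniformly over $3\le M\le N$.
\end{corollary}

This also excludes the form $(f(M)+h(N))^c$ of \citet{kaplan2020}, which is within a constant factor of $f(M)^c+h(N)^c$.

\paragraph{Interpretation of the scaling law.}
At horizon $R\lesssim M^{2b}$, the GD bias and variance in \citet{chen2026} add up to at least a constant times $R^{-q/(2b)}+R^{1/b}/N\gtrsim N^{-q/(q+2)}$. By \eqref{eq:four}, no learner improves on this exponent when $\theta=1$. For every $\theta<1$, the estimator $\widehat A_\star$ improves on it once $M$ is a large enough power of $N$. So the spacing of the eigenvalues, which does not enter the GD law, changes the optimal exponent.

The interaction in \eqref{eq:three} dominates when $N^{1/(q+2)}\ll M\ll N^{\min\{1,2/(q+1)\}}$. Approximation error is negligible in this range. Extra width still helps, because it brings $\Sigma$ and $C_M$ closer to commuting and so reduces $d_{\rm res}$. At the level of exponents, width and data are then interchangeable.

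\paragraph{Proof sketch.}
For a Gaussian sketch, $B^\top B$ is a sample covariance of $H$ built from $M$ draws. The learner's principal directions have therefore been perturbed twice, by the sketch and by the data. Heuristically, directions $i<j$ are mixed through an angle $1/(\sqrt m\,\Delta_{ij})$. This creates an off-diagonal target entry of size $i^{-\delta}/(\sqrt m\,\Delta_{ij})$. It exceeds the noise level $N^{-1/2}$ exactly when the pair is resonant. Row $i$ is then either estimated at cost $n_i/N$ or abandoned at cost $i^{-2\delta}$.

Individual eigenvectors need not be estimable, so the upper bound tracks spectral windows through the two perturbations. This yields a sparse approximation of the target, to which we apply an oracle inequality. For the lower bound, we mix two columns of $B$ and undo the mixing on the latent data. The observations stay the same. Integration by parts along this symmetry shows that an accurate diagonal forces an error of order $1/N$ on resonant off-diagonal entries.

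\subsection{Budget Allocation}

\paragraph{Compute proxy.}
\citet{chen2026} charge $NM^2$ for each pass over the data. On the event in Lemma~\ref{lem:oracle}, the quadratic part of \eqref{eq:lasso} has bounded condition number. Proximal gradient descent therefore solves it to accuracy $1/N$ in $O(\log N)$ steps of cost $O(r^3)$. Up to logarithms, $\widehat A_\star$ costs one pass, and we use the budget $NM^2\le\mathcal C$. We also consider the number $MN$ of stored coordinates per view.

\begin{proposition}[Optimal allocation]\label{prop:alloc}
Let $\mu_i=i^{-b}$. The following hold up to logarithms of the budget.
\begin{enumerate}
\item \textbf{Compute, truncation.} Let $q'=\max\{q+1,(q+3)/2\}$. The minimum of $\Risk$ subject to $NM^2\le\mathcal C$ is $\mathcal C^{-q/(q'+2)}$, attained at $N=M^{q'}$.
\item \textbf{Compute, Gaussian.} If $q\le\min\{b,3\}$, that minimum is $\mathcal C^{-q/(q+4)}$, attained at $N=M^{q+2}$.
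\item \textbf{Storage, Gaussian.} If $q\le\min\{b,3\}$, the minimum subject to $MN\le\mathcal B$ is $\mathcal B^{-q/(q+3)}$. It is attained with $N=\mathcal B/M$ at every width
\[
\mathcal B^{1/(q+3)}\le M\le\mathcal B^{\min\{1/2,\,2/(q+3)\}}.
\]
\end{enumerate}
\end{proposition}

The compute exponents of \citet{chen2026} are $q/(4b+3)$ for $q<2b-1$ and $q/(2b+4+q)$ for $2b-1<q<2b$. Both are below $q/(q+4)$. Part of our gain comes simply from whitening, which removes the cost of many passes. The further gain in the first case comes from commutation, and the second case shows that a Gaussian sketch forfeits it.

\section{A Worked Example}

The experiments of \citet{chen2026} use $b=1.1$ and $\delta=1.5$. Take these exponents with $\mu_i=i^{-b}$, a Gaussian sketch and $M=N^x$. Each term of \eqref{eq:four} then dominates on some interval. The table is computed from that formula; we ran no simulations.
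\begin{center}
\begin{tabular}{lll}
\toprule
Range of $x$ & Leading term & Decay exponent in $N$\\
\midrule
$0<x\le10/21$ & $M^{-11/10}$ & $11x/10$\\
$10/21\le x\le17/28$ & $M^{-10/11}N^{-1/11}$ & $(1+10x)/11$\\
$17/28\le x\le2/3$ & $(MN)^{-2/5}$ & $2(1+x)/5$\\
$x\ge2/3$ & $N^{-2/3}$ & $2/3$\\
\bottomrule
\end{tabular}
\end{center}
With truncation the optimal exponent is $\min\{2x,2/3\}$. The bias and variance in the GD law allow at most $1/2$.

\section{Inspirations and Limitations}

The model and its risk are due to \citet{chen2026}. Covariances with a shared unknown eigenbasis go back to common principal components \citep{flury1984}. The analogy between random features and samples appears in \citet{bahri2021} and \citet{maloney2022}, and the term $\mathcal A_M$ parallels the approximation bounds of \citet{lin2024}.

Our lower bound adapts the equivariant van Trees method of \citet{wahl2021}, including its weights with bounded row and column sums. That work concerns principal subspaces under a uniform prior. Here the sketch supplies a prior whose Fisher information $M\Delta_{ij}^2$ competes with that of the data, and this causes the interaction. The upper bound uses resolvent-weighted perturbations in the manner of \citet{jirak2018} and \citet{wahl2019}, a hyperbolic cross \citep{smolyak1963}, and a standard Lasso argument \citep{bickel2009}. To our knowledge, the resonant dimension and the resulting minimax laws are new.

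The results have the following limits.
\begin{itemize}
\item \textbf{Logarithms.} The two bounds differ by a power of $\log N$, which we have not optimized.
\item \textbf{The correlation class.} The lower bound uses the freedom of each $\kappa_i$ to vary within its envelope. Faster rates may hold if $\kappa_i$ is a smooth function of $\mu_i$.
\item \textbf{The observation model.} The data are Gaussian, the ambient covariances commute exactly, and both views pass through one sketch that is seen only through its outputs. We make no claim about laws fitted to trained networks.
\end{itemize}

\section{Conclusion}

An optimal bilinear contrastive learner pays only for resonant pairs of spectral directions. Their number depends on the eigenvalue spacing and, under a random sketch, on the width. The optimal scaling law can therefore couple width and data multiplicatively. It remains open whether the logarithms can be removed, and what the law becomes when commutation is only approximate.

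\begin{thebibliography}{99}\small
\bibitem[Bahri et al.(2021)]{bahri2021} Y. Bahri, E. Dyer, J. Kaplan, J. Lee, U. Sharma. Explaining neural scaling laws. arXiv:2102.06701, 2021.
\bibitem[Bickel et al.(2009)]{bickel2009} P. Bickel, Y. Ritov, A. Tsybakov. Simultaneous analysis of Lasso and Dantzig selector. \emph{Ann. Statist.} 37, 2009.
\bibitem[Chen et al.(2026)]{chen2026} Z. Chen, Z. Zhou, D. Zhou. Compute allocation in bilinear contrastive representation learning via scaling laws. arXiv:2606.26617, 2026.
\bibitem[Flury(1984)]{flury1984} B. Flury. Common principal components in $k$ groups. \emph{J. Amer. Statist. Assoc.} 79, 1984.
\bibitem[Gao et al.(2017)]{gao2017} C. Gao, Z. Ma, H. Zhou. Sparse CCA: adaptive estimation and computational barriers. \emph{Ann. Statist.} 45, 2017.
\bibitem[Hoffmann et al.(2022)]{hoffmann2022} J. Hoffmann et al. Training compute-optimal large language models. arXiv:2203.15556, 2022.
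\bibitem[Jirak and Wahl(2018)]{jirak2018} M. Jirak, M. Wahl. Perturbation bounds for eigenspaces under a relative gap condition. arXiv:1803.03868, 2018.
\bibitem[Kaplan et al.(2020)]{kaplan2020} J. Kaplan et al. Scaling laws for neural language models. arXiv:2001.08361, 2020.
\bibitem[Koltchinskii and Lounici(2017)]{kl2017} V. Koltchinskii, K. Lounici. Concentration inequalities and moment bounds for sample covariance operators. \emph{Bernoulli} 23, 2017.
\bibitem[Lin et al.(2024)]{lin2024} L. Lin, J. Wu, S. Kakade, P. Bartlett, J. Lee. Scaling laws in linear regression: compute, parameters, and data. arXiv:2406.08466, 2024.
\bibitem[Maloney et al.(2022)]{maloney2022} A. Maloney, D. Roberts, J. Sully. A solvable model of neural scaling laws. arXiv:2210.16859, 2022.
\bibitem[Nakada et al.(2023)]{nakada2023} R. Nakada, H. Gulluk, Z. Deng, W. Ji, J. Zou, L. Zhang. Understanding multimodal contrastive learning and incorporating unpaired data. arXiv:2302.06232, 2023.
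\bibitem[Paquette et al.(2024)]{paquette2024} E. Paquette, C. Paquette, L. Xiao, J. Pennington. 4+3 phases of compute-optimal neural scaling laws. arXiv:2405.15074, 2024.
\bibitem[Smolyak(1963)]{smolyak1963} S. Smolyak. Quadrature and interpolation formulas for tensor products of certain classes of functions. \emph{Dokl. Akad. Nauk SSSR} 148, 1963.
\bibitem[Tinati and Tu(2026)]{tinati2026} M. Tinati, S. Tu. On the asymptotics of self-supervised pre-training: two-stage M-estimation and representation symmetry. arXiv:2603.27631, 2026.
\bibitem[Videau et al.(2026)]{videau2026} M. Videau, B. Youbi-Idrissi, D. Lopez-Paz, K. Ahuja. Skaling: Chinchilla's exponents meet Kaplan's coupling. arXiv:2608.07222, 2026.
\bibitem[Wahl(2019)]{wahl2019} M. Wahl. On the perturbation series for eigenvalues and eigenprojections. arXiv:1910.08460, 2019.
\bibitem[Wahl(2021)]{wahl2021} M. Wahl. Van Trees inequality, group equivariance, and estimation of principal subspaces. arXiv:2107.08723, 2021.
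\end{thebibliography}

\appendix
\begin{center}{\Large\bf Supplementary Material}\end{center}

Appendix~\ref{app:pre} counts resonant pairs and deduces the main results. Appendices~\ref{app:lower} and~\ref{app:upper} prove the lower and upper bounds. Appendix~\ref{app:aux} contains the concentration and perturbation lemmas.

\section{Preliminary}\label{app:pre}

\subsection{Bins, the head, and a counting lemma}

Write $\ell=\log N$ and $\Phi=d_{\rm res}/N$. Extend $g_k=k^{-\delta}\sqrt{N/m}$ to real $k\ge1$. Let $\chi(g)=g$ for $g\le1$ and $\chi(g)=g^{2/b}$ for $g\ge1$. Note that $\Delta_{ij}=2\sinh(\frac12|\log(\mu_i/\mu_j)|)$.

\paragraph{Bins.}
For an integer $s\ge0$, \emph{shell} $s$ is the set of $\lambda$ with $s\le\log(\mu_1/\lambda)<s+1$. Its scale is $k=e^{s/b}$, and $i\asymp k$ whenever $\mu_i$ lies in it. Cut the shell into \emph{bins} of equal logarithmic length $\omega$, where $1/\omega=\lceil C\max\{1,1/g_k\}\rceil$. Take $C\ge100$ large enough that any two indices in a bin are resonant with each other.

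Number all bins consecutively by $a$. Bin $a$ has index set $I_a$ and size $\nu_a=|I_a|$, and it inherits $k_a$ and $\omega_a$ from its shell. Put
\[
h_a=\nu_a\min\{k_a^{-2\delta},\nu_a/N\}.
\]
Considering which of $\nu_a,\nu_{a'}$ is larger shows that
\begin{equation}\label{eq:swap}
\nu_a\min\{k_a^{-2\delta},\nu_{a'}/N\}\lesssim h_a+h_{a'}\qquad\text{whenever }k_a\asymp k_{a'}.
\end{equation}

\paragraph{The head.}
For $j\ge i$ we have $c(j/i)^{b/2}-1\le\Delta_{ij}\le C(j/i)^{b/2}$. Hence $n_i\lesssim i+i\chi(g_i)$ for all $i$. Let $\mathcal H=\{i:g_i\ge C_0\}$, which is an initial segment of the integers. For a large constant $C_0>1$, every $i\in\mathcal H$ has three properties:
\begin{itemize}
\item $n_i\asymp ig_i^{2/b}$;
\item at least $n_i/2$ of its resonant indices exceed $i$;
\item all of its resonant indices are at most $Cn_i$.
\end{itemize}
If $\mathcal H$ is nonempty, then $m<N$, so the sketch is Gaussian and $m=M=p$.

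\begin{lemma}[Counting resonant pairs]\label{lem:count}
\textup{(a)} $\Phi\asymp\sum_ah_a+\sum_{i\in\mathcal H}\min\{i^{-2\delta},n_i/N\}$.

\textup{(b)} $\Phi\gtrsim N^{-q/(q+1)}$, and $\Phi\gtrsim\min\{k^{-q},k^2\chi(g_k)/N\}$ for every $k\ge1$.
\end{lemma}

\begin{proof}
(a) For $i\in I_a$ we have $n_i\ge\nu_a$, which gives the lower bound on $\Phi$. If moreover $i\notin\mathcal H$, each resonant $j$ satisfies $|\log(\mu_i/\mu_j)|\le g_i\lesssim\omega_a$. Thus $n_i\le\sum_{|a'-a|\le C}\nu_{a'}$, and \eqref{eq:swap} gives the upper bound.

(b) Since $n_i\ge1$, we have $\Phi\ge\sum_i\min\{i^{-2\delta},1/N\}\asymp N^{-q/(q+1)}$. For the second claim, suppose first that $g_k\ge C_0$. The indices in $[k/2,k]$ then lie in $\mathcal H$, and we sum over them. Otherwise the indices in $[k,2k]$ occupy $O(1/\chi(g_k))$ bins. At least half of them therefore lie in bins of size $\gtrsim k\chi(g_k)$, and we sum over those.
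\end{proof}

In particular, $p^{-q}\lesssim\Psi\lesssim1$.

\subsection{Proof of Theorem~\ref{thm:main}}

The lower bound combines Lemmas~\ref{lem:easy} and~\ref{lem:sum}. For the upper bound we may assume that $p$ exceeds a large constant, since otherwise $\Psi\gtrsim1$. Lemma~\ref{lem:sparse} supplies a matrix $\Theta_0$ with squared approximation error $O(\ell^{q+3}\Psi)$ and $O(\ell^2N\Phi)$ nonzero entries. Lemma~\ref{lem:oracle} then gives
\[
\mathcal E(\widehat A_\star)\lesssim\ell^{q+3}\Psi+\ell^4\Phi
\]
outside an event of probability $O(p^{-q})$. That event contributes $O(\Psi)$ to the capped risk. \qed

\subsection{Proof of Corollary~\ref{cor:exp}}

For $\mu^{(\theta)}$, the eigenvalues near index $i$ have multiplicity $\asymp i^\theta$. Consecutive distinct values there have logarithmic distance $\asymp i^{\theta-1}$. Hence $n_i\asymp i^\theta+i\chi(g_i)$. The first summand contributes $\asymp N^{-q/(q+1+\theta)}$ to $\Phi$. Group the second dyadically, noting that indices above $N$ contribute $O(N^{-q})$. This gives
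\[
\Phi\approx N^{-q/(q+1+\theta)}+\psi^*,\qquad \psi^*=\sup_{k\ge1}\min\{k^{-q},\psi(k)\},\qquad \psi(k)=k^2\chi(g_k)/N.
\]
For a general spectrum, Lemma~\ref{lem:count}(b) gives this expression with $\theta=0$ as a lower bound. The inequality $n_i\lesssim i+i\chi(g_i)$ gives it with $\theta=1$ as an upper bound.

It remains to evaluate $\psi^*$. Put $k_0=(N/m)^{1/(2\delta)}$ and $k_1=(mN)^{1/(q+3)}$. Then
\[
\psi(k)=k^{2-2\delta/b}\,\frac{(N/m)^{1/b}}N\quad(k\le k_0),\qquad \psi(k)=\frac{k^{2-\delta}}{\sqrt{mN}}\quad(k\ge k_0).
\]
The function $k^q\psi(k)$ is increasing, is at most $1$ at $k=1$, and equals $k_0/m$ at $k_0$. Let $k_*$ be the point where it equals $1$. Then $\psi^*=\max_{1\le k\le k_*}\psi(k)$.

If $k_0\le m$, then $k_*=k_1\ge k_0$, and
\[
\psi^*=\max\{(N/m)^{1/b}/N,\ (N/m)^{1/\delta}/N,\ k_1^{-q}\}.
\]
When $\delta<2$, both the middle term and $(mN)^{-1/2}$ are at most $k_1^{-q}$. So $\delta$ may be replaced there by $\max\{\delta,2\}$, which gives \eqref{eq:four}.

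If $k_0>m$, then $m=M$ and $N>M^{q+2}$. Here $k_*<k_0$ and $k_*=Mg_{k_*}^{2-2/b}\ge M$. Thus $\psi(1)\le\psi^*\le\psi(1)+M^{-q}$. The inequality $N>M^{q+2}$ also makes $k_1^{-q}$ and $(N/M)^{1/\max\{\delta,2\}}/N$ at most $M^{-q}\le\mathcal A_M$. This again gives \eqref{eq:four}.

Finally, $q\le\min\{b,3\}$ implies $\delta\le\min\{b,2\}$. Then $\psi$ is nondecreasing and $\psi^*=k_*^{-q}$, which gives \eqref{eq:three}. \qed

\subsection{Proof of Corollary~\ref{cor:nonadd}}

Take $M\asymp N^x$ with $x=q/((q+1)\min\{b,q\})<1$. The first two terms of \eqref{eq:four} are then both of order $N^{-q/(q+1)}$. If $q\le b$, the third term has exponent $\frac q{q+1}\cdot\frac{q+2}{q+3}$ and is polynomially larger. If $q>b$, then $x>1/(b+1)$. The fourth term is at least $M^{-1/b}N^{-1+1/b}$, which is then polynomially larger than $M^{-b}$.

Both interaction terms decrease as a power of each variable. Set $M'\asymp MN^\epsilon$ and $N'\asymp N^{1+\epsilon}$ for a small $\epsilon>0$. Then $\Risk(M',N)+\Risk(M,N')$ is polynomially smaller than $\Risk(M,N)$. But any $f,h\ge0$ satisfy
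\[
f(M)+h(N)\le[f(M')+h(N)]+[f(M)+h(N')],
\]
so no such $f$ and $h$ describe $\Risk$. \qed

\subsection{Proof of Proposition~\ref{prop:alloc}}

For truncation, \eqref{eq:four} reads $\Risk\approx M^{-q}+N^{-q/q'}$. Balancing these terms proves the first claim.

For a Gaussian sketch, $m\le M$, so the risk is at least $M^{-q}+(MN)^{-q/(q+3)}$ up to logarithms. If $MN\le\mathcal C/M$, this is at least $\mathcal C^{-q/(q+4)}$. If $MN\le\mathcal B$, it is at least $\mathcal B^{-q/(q+3)}$. The stated allocations have $M\le N$, and substituting them in \eqref{eq:three} gives matching upper bounds. \qed

\section{Lower Bound for All Learners}\label{app:lower}

Fix a learner $\widehat A$ and write $T=B^\top\widehat AB$. The \emph{endpoint prior} draws the $\kappa_i$ independently and uniformly from $\{\underline c\,i^{-\delta},\overline c\,i^{-\delta}\}$.

\subsection{Approximation error and diagonal error}

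\begin{lemma}\label{lem:easy}
$\Risk\gtrsim\mathcal A_M+N^{-q/(q+1)}$.
\end{lemma}

\begin{proof}
Since $T$ has rank at most $M$, the Eckart--Young theorem gives $\|T-K\|_F^2\gtrsim M^{-q}$.

For a Gaussian sketch, let $B_1=Be_1$ and $\Sigma'=\Sigma-B_1B_1^\top$. The vector $Te_1$ lies in the range of $B^\top$, so
\[
\|T-K\|_F^2\ge\kappa_1^2\min_v\{(1-B_1^\top v)^2+v^\top\Sigma'v\}=\frac{\kappa_1^2}{1+B_1^\top\Sigma'^{-1}B_1}.
\]
An $M\times25M$ standard Gaussian matrix has smallest singular value at least $\sqrt M$ with probability at least $1-e^{-9M/2}$. So with probability at least $1/2$ we have both $\Sigma'\succeq\mu_{25M+1}I$ and $\|B_1\|^2\le4\mu_1$. On that event the display is $\gtrsim M^{-b}$.

Finally, let $T^\circ$ be the projection of $T$ onto the Frobenius ball of radius $\sup_{\mathcal K}\|K\|_F$. Then $\|T^\circ-K\|_F^2\lesssim\min\{1,\mathcal E(\widehat A)\}$. Use the endpoint prior. Switching $\kappa_i$ changes the joint law of $S$ and the unsketched data by Kullback--Leibler divergence $O(Ni^{-2\delta})$. For $i\ge N^{1/(2\delta)}$ this is bounded. Le Cam's two-point bound, given the other $\kappa_j$, then yields $\E(T^\circ_{ii}-\kappa_i)^2\gtrsim i^{-2\delta}$. The sum over these $i$ is $\gtrsim N^{-q/(q+1)}$.
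\end{proof}

\subsection{The cost of one resonant pair}

Put $Z=T/\sqrt{1+\|T\|_F^2}$ and $K'=K/\sqrt{1+\|K\|_F^2}$. This normalization is $1$-Lipschitz and maps into the unit ball. Therefore
\begin{equation}\label{eq:cap}
\|Z-K'\|_F^2\le4\min\{1,\mathcal E(\widehat A)\}.
\end{equation}

\begin{lemma}\label{lem:pair}
Fix $\kappa\in\mathcal K$ and let $z_i=\E Z_{ii}$. Let $j>i$ be resonant with $i$, with $j\le M$ in the truncation case. Set $\rho=1$ if $m<N$, and $\rho=\sqrt{\mu_i/\mu_j}$ if $m=N$. Then $1\le\rho\le2$, and
\[
(z_i/\rho-\rho z_j)^2\lesssim Ni^{-2\delta}\,\E Z_{ij}^2 .
\]
\end{lemma}

\begin{proof}
If $m=N$, then $\rho-1/\rho=\Delta_{ij}\le i^{-\delta}$. So in both cases $0\le\rho-1/\rho\le i^{-\delta}$ and $\rho\le2$.

Let $X=\rho\,e_je_i^\top-\rho^{-1}e_ie_j^\top$. Consider the flow
\[
\varphi_t:\ \bigl(B,(\xi^{(n)},\zeta^{(n)})_{n\le N}\bigr)\longmapsto\bigl(Be^{tX},(e^{-tX}\xi^{(n)},e^{-tX}\zeta^{(n)})_{n\le N}\bigr).
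\]
It moves only coordinates $i$ and $j$, and it fixes all the observations $B\xi^{(n)},B\zeta^{(n)}$. Hence $\widehat A$ is constant along it, and $T$ becomes $e^{tX^\top}Te^{tX}$. No regularity of the learner is needed here. Differentiation gives the bounded derivative
\[
\dot Z=X^\top Z+ZX-\langle Z,X^\top Z+ZX\rangle Z .
\]
The inner product has absolute value at most $\|X+X^\top\|=\rho-1/\rho$. Thus
\begin{equation}\label{eq:dot}
|\dot Z_{ij}-(\rho Z_{jj}-Z_{ii}/\rho)|\le i^{-\delta}|Z_{ij}| .
\end{equation}

We next compute the Fisher information $\mathcal I$, at $t=0$, of the law of the transformed variables. The sketch and the $N$ latent pairs are independent, so their contributions add. A centered Gaussian family with covariance $\Gamma_t$ has information $\frac12\|\Gamma_0^{-1/2}\dot\Gamma_0\Gamma_0^{-1/2}\|_F^2$.

\emph{Latent pairs.} The covariance of $(\xi_i,\xi_j,\zeta_i,\zeta_j)$ is at least $(1-\overline c)I$. Its derivative has blocks $-(X+X^\top)$ and $-(XK+KX^\top)$, whose entries are $O(i^{-\delta})$. The $N$ pairs contribute $O(Ni^{-2\delta})$.

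\emph{Sketch, when $m=N$.} Here $Be^{tX}=Se^{tL}H^{1/2}$ with $L=e_je_i^\top-e_ie_j^\top$. Rotating these two columns preserves the law of either sketch. The contribution is zero.

\emph{Sketch, when $m=M<N$.} Here $X=L$. In each of the $M$ independent rows of $B$, coordinates $i,j$ have covariance $\diag(\mu_i,\mu_j)/M$. The derivative of this covariance has zero diagonal, and off-diagonal entries of absolute value $(\mu_i-\mu_j)/M$. The rows contribute $M\Delta_{ij}^2\le Mg_i^2=Ni^{-2\delta}$.

Thus $\mathcal I\lesssim Ni^{-2\delta}$. The transformed law has a density with respect to the original one, namely a ratio of nondegenerate finite-dimensional Gaussian densities. Since $Z$ and $\dot Z$ are bounded, we may differentiate $\E[Z_{ij}\circ\varphi_t]$ either along the flow or through this density. Cauchy--Schwarz gives $(\E\dot Z_{ij})^2\le\mathcal I\,\E Z_{ij}^2$. Together with \eqref{eq:dot}, this proves the lemma.
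\end{proof}

\subsection{Summing over pairs}

\begin{lemma}\label{lem:sum}
$\Risk\gtrsim\Phi$.
\end{lemma}

\begin{proof}
Let $w_{ij}\ge0$ be supported on the pairs covered by Lemma~\ref{lem:pair}. Suppose that $w_{ij}\lesssim i^{2\delta}/N$ and that all row and column sums are $O(1)$. Write $\rho_{ij}$ for the value of $\rho$. Since $\|K\|_F\lesssim1$,
\begin{align*}
\sum_{i,j}w_{ij}(\kappa_i/\rho_{ij}-\rho_{ij}\kappa_j)^2
&\lesssim\sum_{i,j}w_{ij}\bigl[(z_i/\rho_{ij}-\rho_{ij}z_j)^2+(z_i-K'_{ii})^2+(z_j-K'_{jj})^2\bigr]\\
&\lesssim\sum_{i\ne j}\E Z_{ij}^2+\sum_i\E(Z_{ii}-K'_{ii})^2=\E\|Z-K'\|_F^2 .
\end{align*}
Average over the endpoint prior. Each square on the left has mean at least $\operatorname{Var}(\kappa_i)/4\gtrsim i^{-2\delta}$. By \eqref{eq:cap},
\[
\Risk\gtrsim\sum_{i,j}w_{ij}\,i^{-2\delta}.
\]

First take $w_{ij}=\min\{k_a^{2\delta}/N,1/\nu_a\}$ for $i<j$ in $I_a$. In the truncation case, omit the bins that contain an index above $M$. Every remaining bin with $\nu_a\ge2$ contributes $\gtrsim h_a$. The omitted bins have $\sum h_a\lesssim M^{-q}$, and the singletons have $\sum h_a\lesssim N^{-q/(q+1)}$. With Lemma~\ref{lem:easy}, we get $\Risk\gtrsim\sum_ah_a$.

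Next take $w_{ij}=\min\{i^{2\delta}/N,1/n_i\}$ for $i\in\mathcal H$ and resonant $j>i$. Row sums are at most one. Column sums are bounded, because $w_{ij}\le1/n_i\le C/j$ and $i<j$. This gives $\Risk\gtrsim\sum_{i\in\mathcal H}\min\{i^{-2\delta},n_i/N\}$. Now apply Lemma~\ref{lem:count}(a).
\end{proof}

\section{Risk of the Penalized Estimator}\label{app:upper}

In this appendix $p$ exceeds a large constant. ``With high probability'' means outside an event of probability $O(p^{-q})$. We apply Lemma~\ref{lem:kl} at most $O(p)$ times, each with $t=(q+2)\log p\lesssim\ell$.

Let $G=B^\top B$, which has the same nonzero eigenvalues as $\Sigma$. There are two stages of perturbation.
\begin{itemize}
\item The \emph{first stage} is $(H,G)$. For a Gaussian sketch, $G$ is a sample covariance of $H$ from $M$ draws. For truncation, $G$ is the restriction of $H$ to its first $M$ coordinates, and no perturbation bound is used at this stage.
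\item The \emph{second stage} is $(\Sigma,\widehat\Sigma)$, taken conditionally on $S$.
\end{itemize}
The relative error $\eps(W)$ of a stage is defined in Appendix~\ref{app:aux}.

\subsection{The empirical features}

Let $\widehat\mu_j$ be the eigenvalues of $\widehat\Sigma$. Let $F=B^\top\widehat V\widehat\Lambda^{-1/2}$, with columns $f_1,\dots,f_r$. The estimator's features are $F^\top\xi$ and $F^\top\zeta$, and $B^\top\widehat A_\star B=F\widehat\Theta F^\top$.

\begin{lemma}\label{lem:coarse}
With high probability the following hold for all $u\le r$. First, $\tr\Sigma(\Sigma+\mu_u)^{-1}\lesssim u$. Second, each random stage $(\Omega,\widehat\Omega)$ has
\begin{equation}\label{eq:coarse}
\eps(\Omega+\mu_u)^2\lesssim(u+t)/p\lesssim1/\log p .
\end{equation}
Third, $\mu_u/2\le\widehat\mu_u\le2\mu_u$ and $\frac12I\preceq F^\top F\preceq2I$.
\end{lemma}

\begin{proof}
We have $\tr H(H+\mu_u)^{-1}\lesssim u$. With $B_i=Be_i$,
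\[
\tr\Sigma(\Sigma+\mu_u)^{-1}=\sum_iB_i^\top(\Sigma+\mu_u)^{-1}B_i\le u+\mu_u^{-1}\sum_{i>u}\|B_i\|^2 .
\]
The last sum is at most $2\sum_{i>u}\mu_i$. This holds surely for truncation, and with probability $1-e^{-cM}$ for a Gaussian sketch by Bernstein's inequality. The first claim follows, and Lemma~\ref{lem:kl} with $\gamma=1$ gives \eqref{eq:coarse}.

At $u=r$, the bound \eqref{eq:coarse} says that $\pm(\widehat\Omega-\Omega)\preceq\eps(\Omega+\mu_r)$ with $\eps$ as small as we wish. The min--max principle gives the eigenvalue bounds. Also $\Sigma+\mu_r\preceq2(\widehat\Sigma+\mu_r)$, so
\[
\|F^\top F-I\|=\|\widehat\Lambda^{-1/2}\widehat V^\top(\Sigma-\widehat\Sigma)\widehat V\widehat\Lambda^{-1/2}\|\le6\eps.\qedhere
\]
\end{proof}

\subsection{A sparse approximation of the target}

\begin{lemma}\label{lem:sparse}
With high probability there is a matrix $\Theta_0$, determined by $\kappa$, $S$ and the first half of the data, such that
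\[
\|F\Theta_0F^\top-K\|_F^2\lesssim\ell^{q+3}\Psi,\qquad \|\Theta_0\|_0\lesssim\ell^2N\Phi .
\]
\end{lemma}

\begin{proof}
Work on the event of Lemma~\ref{lem:coarse}. Fix an integer $C_1$ such that $\mu_{2k}\ge12\mu_u$ whenever $u\ge C_1k$. We discard the diagonal entries of $K$ with $i>r/C_1$. This costs $O(r^{-q})\lesssim\ell^q\Psi$ in squared norm. Call the remaining indices outside $\mathcal H$ the \emph{body}. We approximate the body bin by bin, and the head in dyadic blocks.

\paragraph{Step 1: one bin of the body.}
Let bin $a$ meet the body, and let $P_a$ project onto its body coordinates. Then $\omega_a\asymp g_{k_a}\asymp\chi(g_{k_a})$, so $m\omega_a^2\asymp Nk_a^{-2\delta}$. Write $a'\sim a$ if the two bins lie in equal or adjacent shells. Define
\[
\bar\nu_a=\omega_ak_a+\sum_{a'\sim a}\frac{\nu_{a'}}{1+|a-a'|}\ \ge1,\qquad \sigma_a^2=\frac{\ell\,\bar\nu_ak_a^{2\delta}}N .
\]
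Call the bin \emph{good} if $\sigma_a$ is below a small constant. This condition is deterministic, and there are at most $r$ good bins. Fix one. Let $\lambda$ be its upper endpoint and $\eta=\omega_a\lambda\le\lambda/100$. All eigenvalues in the bin lie within $\eta$ of $\lambda$.

We have $x/(|x-\lambda|+\eta)\le1/\omega_a$ for all $x\ge0$. An eigenvalue in a bin $a'\sim a$ has $|\mu_i-\lambda|+\eta\gtrsim\eta(1+|a-a'|)$. Any other eigenvalue has $|\mu_i-\lambda|\gtrsim\mu_i+\lambda$. Therefore
\begin{equation}\label{eq:trace}
\tr H(|H-\lambda|+\eta)^{-1}\lesssim\bar\nu_a/\omega_a .
\end{equation}
For a Gaussian sketch, Lemma~\ref{lem:kl} with $\gamma=1/\omega_a$ gives
\[
\eps(|H-\lambda|+\eta)^2\lesssim\frac{\ell\,\bar\nu_a}{m\omega_a^2}\asymp\sigma_a^2 .
\]
Lemma~\ref{lem:window} now yields
\begin{equation}\label{eq:stage1}
\|\one(|G-\lambda|>2\eta)P_a\|\lesssim\sigma_a,\qquad \mathcal N(\Sigma,x)\le\mathcal N(H,2x)\quad(\eta\le x\le\lambda/4),
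\end{equation}
where $\mathcal N(\cdot,x)$ counts the eigenvalues within $x$ of $\lambda$. For truncation, \eqref{eq:stage1} is immediate.

We claim that \eqref{eq:trace} also holds for $\Sigma$. Its eigenvalues farther than $\lambda/8$ from $\lambda$ contribute $O(\tr\Sigma(\Sigma+\lambda)^{-1})=O(k_a)$. The others contribute at most a constant times
\[
\sum_{x}\frac\lambda x\mathcal N(\Sigma,x)\le\sum_x\frac\lambda x\mathcal N(H,2x)\lesssim\tr H(|H-\lambda|+\eta)^{-1},
\]
where $x$ runs over $\eta,2\eta,4\eta,\dots$ up to $\lambda/4$. This proves the claim. Lemma~\ref{lem:kl} then gives $\eps(|\Sigma-\lambda|+2\eta)\lesssim\sigma_a$ at the second stage.

Put $\Pi=\one(|\Sigma-\lambda|\le2\eta)$, $\widehat\Pi=\one(|\widehat\Sigma-\lambda|\le4\eta)$ and $J_a=\{j:|\widehat\mu_j-\lambda|\le4\eta\}$. Lemma~\ref{lem:window}, applied with $2\eta$, and \eqref{eq:stage1} give
\begin{equation}\label{eq:stage2}
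\|B^\top(I-\widehat\Pi)\Pi\|\lesssim\sigma_a\sqrt\lambda,\qquad |J_a|\le\mathcal N(H,16\eta)\le\sum_{a'\sim a,\ |a'-a|\le C}\nu_{a'} .
\end{equation}
Since $\lambda\ge12\mu_r\ge6\widehat\mu_r$, we have $J_a\subset\{1,\dots,r\}$.

Let $Y=\Sigma^{-1}\Pi BP_a$. Then $\|Y\|\lesssim\lambda^{-1/2}$ and $B^\top Y=\one(|G-\lambda|\le2\eta)P_a$. By \eqref{eq:stage1} and \eqref{eq:stage2},
\[
U_a:=B^\top\widehat\Pi Y\qquad\text{satisfies}\qquad\|U_a-P_a\|\lesssim\sigma_a .
\]
Moreover $U_a=FD_a$, where $D_a=D_aP_a$ has its nonzero rows in $J_a$. Since $F^\top F\succeq\frac12I$, we have $\|D_a\|\lesssim1$.

\paragraph{Step 2: summing over the body.}
Let $U$, $D$ and $P$ be the sums of $U_a$, $D_a$ and $P_a$ over good bins. The $D_a$ have disjoint column supports, and each $j$ belongs to $O(1)$ of the sets $J_a$. Hence $\|D\|\lesssim1$ and $\|U\|\lesssim1$. Since $K$ is diagonal,
\[
\Theta_{\rm body}:=DKD^\top=\sum_aD_aKD_a^\top
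\]
is supported in $\bigcup_aJ_a\times J_a$. Each bin $a'$ in \eqref{eq:stage2} has $\nu_{a'}\lesssim\bar\nu_a\lesssim Nk_a^{-2\delta}$, and so $\nu_{a'}^2\lesssim Nh_{a'}$. Therefore
\[
\|\Theta_{\rm body}\|_0\le\sum_a|J_a|^2\lesssim N\Phi .
\]

We have $F\Theta_{\rm body}F^\top=UKU^\top$, and
\[
\|UKU^\top-PKP\|_F^2\le(1+\|U\|)^2\|(U-P)K\|_F^2\lesssim\sum_{a\text{ good}}\sigma_a^2\,\nu_ak_a^{-2\delta}.
\]
We discard each of the other body bins at cost $O(\nu_ak_a^{-2\delta})$. The squared error on the body is thus
\[
O\Bigl(\ell\sum_a\nu_a\min\{k_a^{-2\delta},\bar\nu_a/N\}\Bigr),
\]
where $a$ runs over the bins that meet the body. Each summand obeys
\[
\nu_a\min\{k_a^{-2\delta},\bar\nu_a/N\}\lesssim\nu_a\min\{k_a^{-2\delta},\omega_ak_a/N\}+\sum_{a'\sim a}\frac{h_a+h_{a'}}{1+|a-a'|}.
\]
Indeed, if $\nu_a\ge Nk_a^{-2\delta}$, the left side is at most $h_a$. Otherwise $\nu_a\nu_{a'}/N\lesssim h_a+h_{a'}$ by \eqref{eq:swap} with the two bins exchanged.

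By Lemma~\ref{lem:count}(b), the first term sums to $O(\Phi)$ in each of $O(\ell)$ shells. The shells involved have $O(N^\delta)$ bins each, so the second term sums to $O(\ell\sum_ah_a)=O(\ell\Phi)$. The squared error on the body is therefore $O(\ell^2\Phi)$.

\paragraph{Step 3: one block of the head.}
Suppose $\mathcal H$ is nonempty, so that $m=M=p$. Let $k\in\mathcal H$ be a power of two with $k\le r/C_1$. Let $P^k$ project onto the undiscarded head indices in $[k,2k)$. Let $\mathsf P_u$ project orthogonally onto $\operatorname{span}(f_1,\dots,f_u)$. We claim that
\begin{equation}\label{eq:head}
\|(I-\mathsf P_u)P^k\|^2\lesssim\min\{1,\ell u/M\}\,(k/u)^b\qquad(C_1k\le u\le r).
\end{equation}

Take $\lambda=3\mu_u$, and let $\eps$ bound both errors in \eqref{eq:coarse}. Then $\eps^2\lesssim\min\{1,\ell u/M\}$, and $H\succeq4\lambda$ on the range of $P^k$. Set $Y=\Sigma^{-1}\one(\Sigma\ge2\lambda)BP^k$. Lemma~\ref{lem:tail} at the first stage, with $2\lambda$ in place of $\lambda$, gives
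\[
\|B^\top Y-P^k\|=\|\one(G<2\lambda)P^k\|\lesssim\eps\sqrt{\lambda k^b}.
\]
Since $G+\lambda\succeq\frac12(H+\lambda)$,
\[
Y^\top Y=P^kG^{-1}\one(G\ge2\lambda)P^k\preceq\tfrac32P^k(G+\lambda)^{-1}P^k\preceq3P^k(H+\lambda)^{-1}P^k .
\]
Thus $\|Y\|^2\lesssim k^b$. With $\widehat Q=\one(\widehat\Sigma<\lambda)$, Lemma~\ref{lem:tail} at the second stage gives
\[
\|B^\top\widehat QY\|\le\|\Sigma^{1/2}\widehat Q\|\,\|\widehat Q\,\one(\Sigma\ge2\lambda)\|\,\|Y\|\lesssim\eps\sqrt{\lambda k^b}.
\]
Because $\widehat\mu_u<\lambda$, the range of $B^\top(I-\widehat Q)Y$ lies in that of $\mathsf P_u$. This proves \eqref{eq:head}.

\paragraph{Step 4: a hyperbolic cross for the head.}
The block $K^k:=KP^k$ has $\|K^k\|_F^2\lesssim k^{-q}$. If $k^{-q}\le k^2g_k^{2/b}/N$, we discard it, at cost $O(\Phi)$ by Lemma~\ref{lem:count}(b). Otherwise that lemma gives $k^2g_k^{2/b}\lesssim N\Phi$.

In the latter case, let $\bar s\ge0$ be the largest integer with $2^{\bar s}\le\min\{g_k^{2/b},r/(C_1k)\}$. Put $u_s=C_1k2^s$, $Q_s=I-\mathsf P_{u_s}$ and $Q_{-1}=I$. Define $\Theta^k$ by
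\[
F\Theta^kF^\top=\sum_{s=0}^{\bar s}(Q_{s-1}-Q_s)K^k(I-Q_{\bar s-s}).
\]
Term $s$ uses only the first $u_s$ rows and the first $u_{\bar s-s}$ columns. Hence $\|\Theta^k\|_0\lesssim\ell k^22^{\bar s}\lesssim\ell N\Phi$. The residual is
\[
K^k-F\Theta^kF^\top=Q_{\bar s}K^k+\sum_{s=0}^{\bar s}(Q_{s-1}-Q_s)K^kQ_{\bar s-s},
\]
and these terms have orthogonal ranges. By \eqref{eq:head},
\[
\|Q_{s-1}P^k\|^2\lesssim2^{-sb},\qquad\|Q_sP^k\|^2\lesssim\frac{\ell k}M2^{-s(b-1)}\qquad(0\le s\le\bar s).
\]
The squared Frobenius norm of the residual is therefore at most a constant times
\[
\frac{\ell k^{1-q}}M\sum_{s=0}^{\bar s}2^{-sb}\,2^{-(\bar s-s)(b-1)}\lesssim\frac{\ell k^{1-q}}M\,2^{-\bar s(b-1)} .
\]
If $2^{\bar s}\asymp g_k^{2/b}$, this is $O(\ell\Phi)$, because $k^{1-q}/M=k^2g_k^2/N$. Otherwise $2^{\bar s}\asymp r/k$, and it is at most a constant times
\[
\ell k^{b-q}r^{-b}\le\ell r^{-\min\{b,q\}}\lesssim\ell^{q+1}\mathcal A_M .
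\]

There are $O(\ell)$ blocks. Set $\Theta_0=\Theta_{\rm body}+\sum_k\Theta^k$. The triangle inequality gives the error bound, and adding the support sizes gives the sparsity bound.
\end{proof}

\subsection{An oracle inequality}

\begin{lemma}\label{lem:oracle}
Condition on $S$ and the first half of the data, and suppose $\frac12I\preceq F^\top F\preceq2I$. For any fixed $\Theta_0$, with high probability,
\[
\mathcal E(\widehat A_\star)\lesssim\|F\Theta_0F^\top-K\|_F^2+\ell^2\|\Theta_0\|_0/N .
\]
\end{lemma}

\begin{proof}
Let $\alpha=\|F\Theta_0F^\top-K\|_F$. If $\alpha>\|K\|_F$, replace $\Theta_0$ by zero. So we may assume $\|\Theta_0\|_F\lesssim1$.

Put $\Gamma=F^\top F$. Let $E_x,E_y,E_{xy}$ be the deviations of $\widehat\Gamma_x,\widehat\Gamma_y,\widehat\Gamma_{xy}$ from their means $\Gamma,\Gamma,F^\top KF$. Since $r\le N/(2\log p)$, Lemma~\ref{lem:kl} gives $\|E_x\|,\|E_y\|\le\frac14$ with high probability. The gradient of the smooth part of \eqref{eq:lasso} at $\Theta_0$ is
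\[
F^\top(F\Theta_0F^\top-K)F+\Xi,\qquad \Xi=E_x\Theta_0\Gamma+\Gamma\Theta_0E_y+E_x\Theta_0E_y-E_{xy}.
\]

Let $E$ be any of the three deviations, and fix vectors $v,w$. Bernstein's inequality for products of Gaussians gives $|v^\top Ew|\lesssim\|v\|\|w\|\sqrt{\ell/N}$ with probability at least $1-N^{-q-2}$. We use this for $O(r^2)$ pairs of vectors. It bounds every entry of the three linear terms of $\Xi$ by $O(\sqrt{\ell/N})$. Applied to the columns of $\Theta_0$, it also gives $\|\Theta_0^\top E_xe_j\|\lesssim\|\Theta_0\|_F\sqrt{\ell/N}$ for each $j$. Since $\|E_y\|\le\frac14$, the entries of $E_x\Theta_0E_y$ obey the same bound. For large $N$, all entries of $\Xi$ are thus at most $\tau:=\ell/\sqrt N$ in absolute value.

Let $D=\widehat\Theta-\Theta_0$. We have $\widehat\Gamma_x,\widehat\Gamma_y\succeq\frac14I$, so optimality of $\widehat\Theta$ gives
\begin{align*}
\tfrac1{32}\|D\|_F^2&\le2\alpha\|D\|_F+\tau\bigl(\|D\|_1+\|\Theta_0\|_1-\|\Theta_0+D\|_1\bigr)\\
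&\le2\bigl(\alpha+\tau\|\Theta_0\|_0^{1/2}\bigr)\|D\|_F .
\end{align*}
In the last step, the entries outside the support of $\Theta_0$ cancel. Finally $\|F\widehat\Theta F^\top-K\|_F\le\alpha+2\|D\|_F$, and we conclude by \eqref{eq:excess}.
\end{proof}

\section{Auxiliary Lemmas}\label{app:aux}

Let $\Omega,\widehat\Omega$ be positive semidefinite trace-class operators, and put $E=\widehat\Omega-\Omega$. For a bounded, positive, boundedly invertible function $W$ of $\Omega$, define
\[
\eps(W)=\|W^{-1/2}EW^{-1/2}\| .
\]
This is the least $\eps$ with $\pm E\preceq\eps W$, so it decreases when $W$ increases.

\begin{lemma}[Gaussian covariance concentration]\label{lem:kl}
Let $\widehat\Omega$ be the sample covariance of $n$ independent $\mathcal N(0,\Omega)$ vectors. Let $t\ge1$ and $\gamma\ge\max\{1,\|\Omega W^{-1}\|\}$, and put $v=\gamma(\tr\Omega W^{-1}+t\gamma)/n$. With probability at least $1-e^{-t}$, we have $\eps(W)\le C(\sqrt v+v)$.
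\end{lemma}

\begin{proof}
\citet{kl2017} prove the following for a centered Gaussian vector with covariance $\Gamma$ in a separable Hilbert space. For $t\ge1$, with probability at least $1-e^{-t}$,
\[
\|\widehat\Gamma-\Gamma\|\le C\|\Gamma\|(\sqrt y+y),\qquad y=\frac{\tr\Gamma/\|\Gamma\|+t}n .
\]
Apply this to the vectors multiplied by $W^{-1/2}$.
\end{proof}

\begin{lemma}[Spectral windows without a gap]\label{lem:window}
Let $0<\eta\le\lambda$ and $W=|\Omega-\lambda|+\eta$, and suppose $\eps:=\eps(W)\le\frac18$. Let $\mathcal N(\Omega,x)$ be the rank of $\one(|\Omega-\lambda|\le x)$. Then $\mathcal N(\widehat\Omega,x/2)\le\mathcal N(\Omega,x)$ for all $x\ge\eta$, and
\[
\bigl\|(\Omega+\lambda)^{1/2}\,\one(|\widehat\Omega-\lambda|>2\eta)\,\one(|\Omega-\lambda|\le\eta)\bigr\|\le C\eps\sqrt\lambda .
\]
\end{lemma}

\begin{proof}
Let $P=\one(|\Omega-\lambda|\le\eta)$ and $Q=I-P$. On the range of $Q$ we have $W\succeq2\eta$ and $|\Omega-\lambda|W^{-1}\succeq\frac12$. So the compression $D=Q(\widehat\Omega-\lambda)Q$ is invertible there, with
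\[
\|W^{1/2}D^{-1}W^{1/2}\|\le(\tfrac12-\tfrac18)^{-1}\le3 .
\]
Hence $\|(\widehat\Omega-\lambda)v\|\ge\frac23\eta\|v\|$ for all $v$ in the range of $Q$. The range of $\one(|\widehat\Omega-\lambda|\le\eta/2)$ therefore meets that of $Q$ only at zero, and its dimension is at most the rank of $P$. This proves the count for $x=\eta$. Monotonicity of $\eps(W)$ extends it to all $x\ge\eta$.

Now take a unit vector $v$ in the range of $P$, and put $v'=-D^{-1}QEv$. Then $\|W^{1/2}v\|\le\sqrt{2\eta}$ and $\|W^{1/2}v'\|\le3\eps\sqrt{2\eta}$. The vector $y=(\widehat\Omega-\lambda)(v+v')$ satisfies $Qy=0$. Thus
\[
y=(\Omega-\lambda)v+PE(v+v'),\qquad\|y\|\le\eta+2\eta\eps(1+3\eps)\le\tfrac32\eta .
\]
Let $\mathsf R=(\widehat\Omega+\lambda)^{1/2}\one(|\widehat\Omega-\lambda|>2\eta)$. It commutes with $\widehat\Omega$, and $y=Py$, so
\[
\|\mathsf R(v+v')\|\le\frac{\|\mathsf Ry\|}{2\eta}\le\tfrac34\|\mathsf RP\| .
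\]
From $W\preceq2(\Omega+\lambda)$ we get $\frac34(\Omega+\lambda)\preceq\widehat\Omega+\lambda\preceq\frac54(\Omega+\lambda)$. Also $\Omega+\lambda\preceq(2\lambda/\eta)W$. Together these give $\|\mathsf Rv'\|\le C\eps\sqrt\lambda$. Taking the supremum over $v$ yields $\|\mathsf RP\|\le\frac34\|\mathsf RP\|+C\eps\sqrt\lambda$. Rearrange, and compare $\widehat\Omega+\lambda$ with $\Omega+\lambda$ once more.
\end{proof}

\begin{lemma}[Leakage into small eigenvalues]\label{lem:tail}
Suppose $\eps:=\eps(\Omega+\lambda)\le\frac12$. Let $P=\one(\Omega\ge2\lambda)$ and $\widehat Q=\one(\widehat\Omega<\lambda)$. Then
\[
\|\widehat Q(\Omega+\lambda)^{1/2}\|\le2\sqrt\lambda,\qquad\|\widehat Q\,\Omega^{1/2}P\|\le5\eps\sqrt\lambda .
\]
\end{lemma}

\begin{proof}
The first bound follows from $\Omega+\lambda\preceq2(\widehat\Omega+\lambda)$. For the second, put $Y=\widehat Q\Omega^{1/2}P$. Substituting $\Omega=\widehat\Omega-E$ gives
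\[
Y=\widehat\Omega\widehat Q\,Y\,\Omega^{-1}P-\widehat QE\,\Omega^{-1/2}P,
\]
where the inverses are taken on the range of $P$. The first term has norm at most $\|Y\|/2$. The second has norm at most $2\sqrt\lambda\cdot\eps\cdot\sqrt{3/2}$. Hence $\|Y\|\le5\eps\sqrt\lambda$.
\end{proof}

\end{document}
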